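# A short proof of an approximation scheme for the parametric knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the parametric 0–1 knapsack problem, the profits of $n$ items are affine functions of a real parameter, and a packing is required for every parameter value. Giudici, Halffmann, Ruzika, and Thielen proved that this problem has a parametric polynomial time approximation scheme (PTAS). We give a short proof of their theorem, including its running time bound, for slopes and intercepts of arbitrary sign on the whole real line. We cut the line at the zeros of the profits, rescale each piece, and call an ordinary knapsack approximation scheme on a uniform grid. The analysis is one chain of inequalities. The resulting scheme is fully polynomial: for $0<\epsilon<1$, it computes a $(1-\epsilon)$-approximation with $O(n/\epsilon)$ intervals in $O(n^2/\epsilon^5)$ arithmetic operations.

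**Keywords:** Parametric optimization, Knapsack problem, Approximation schemes

## 1. Introduction

An instance of the 0–1 knapsack problem consists of $n$ items with weights $w_i\in\mathbb N_{>0}$, a capacity $B\in\mathbb N$, and a profit vector $c$. We write

$$X:=\Big\{x\in\{0,1\}^n:\ \sum_{i=1}^n w_ix_i\le B\Big\},\qquad \operatorname{opt}(c):=\max_{x\in X}\,c\cdot x$$

for the set of packings and the optimal profit. A packing $x$ is *$\rho$-approximate for $c$* if $c\cdot x\ge\rho\operatorname{opt}(c)$. This property is preserved when $c$ is multiplied by a positive number.

In the parametric problem, the profit vector is

$$p(\lambda)=a+\lambda b\qquad(\lambda\in\mathbb R),$$

where $a,b\in\mathbb Z^n$ may have entries of either sign. Solving the problem exactly for all $\lambda$ can require exponentially many packings [1]. Given $0<\epsilon<1$, one therefore asks for a *parametric $(1-\epsilon)$-approximation*. This is a subdivision of $\mathbb R$ into intervals, each with a packing that is $(1-\epsilon)$-approximate for $p(\lambda)$ throughout the interval.

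A *parametric PTAS* computes such a subdivision in polynomial time for every fixed $\epsilon$. It is a *parametric FPTAS* if the time is also polynomial in $1/\epsilon$. As in [2,3], running times count arithmetic operations and comparisons.

### 1.1. Previous work

The first parametric PTAS is due to Giudici et al. [2, Theorem 2]. Let $t\le n(n+1)/2$ be the number of non-parallel pairs among the densities $p_i(\lambda)/w_i$ and the zero function. Their running time is

$$O\big((t+1)\cdot\epsilon^{-2}\cdot n^{1/\epsilon}\big),\tag{1}$$

where we write $t+1$ for their $t$ to include the case $t=0$. Their proof follows Sahni's enumeration scheme [4] as $\lambda$ varies. It computes all crossings of these $n+1$ functions, generates Sahni's candidate packings between consecutive crossings, and constructs the upper envelope of the candidates' profits. For $a,b\ge0$ and $\lambda>0$, they also derive a parametric FPTAS from a bicriteria FPTAS.

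Holzhauser and Krumke [3] obtained a parametric FPTAS for arbitrary signs with $O(n^2/\epsilon)$ intervals. They parametrize the greedy algorithm, take an upper envelope to obtain a convex estimate of the optimal profit, and round the profits relative to this estimate. They then bound how often the rounded profits change and solve one knapsack instance per interval.

General methods for lifting non-parametric approximation algorithms to parametric ones are given in [5–7], and [8] surveys the area. These methods assume that all feasible solutions have nonnegative value on the whole parameter set, and their bounds involve the encoding length of the instance.

The ingredients of our proof have precedents. The zeros of the profits are among the cut points in [2]. Diakonikolas and Yannakakis [9] construct approximate convex Pareto curves by rescaling the objectives and trying evenly spaced weights, which is the closest precedent for our Steps II and III. Normalizing before sampling directions is also standard in geometric approximation [10]. A general transformation of unbounded parameter sets into bounded ones appears in [7].

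### 1.2. Our contribution

We prove the theorem of [2], with the bound (1), from two observations. Between consecutive zeros of the profits, the relevant part of $p(\lambda)$ is a nonnegative combination of two fixed nonnegative vectors. Once these two vectors are scaled to have nearly the same optimal profit, $O(1/\epsilon)$ combinations represent all the others.

The proof needs no crossings of densities, no upper envelopes, and no analysis of how a knapsack algorithm behaves as $\lambda$ varies. Its only outside ingredient is a classical FPTAS for fixed nonnegative profits, used as a black box.

The existence of a parametric FPTAS is known from [3], but our argument lowers the number of intervals from $O(n^2/\epsilon)$ to $O(n/\epsilon)$. In Section 3, we show that $n$ intervals can be necessary, whereas $O(1/\epsilon)$ suffice if $a,b\ge0$ and $\lambda\ge0$.

## 2. Obtaining a parametric FPTAS

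Set $N:=\lceil 2/\epsilon\rceil$ and $\delta:=1/N$. We use the following result on the non-parametric problem.

**Theorem 1 (Lawler [11]).** *For a knapsack instance with $n$ items and rational profits $c\ge0$, a $(1-\delta)$-approximate packing can be computed in $O(n\log(1/\delta)+1/\delta^4)$ time.*

We denote this packing by $A(c)$ and use only the weaker time bound $O(n/\epsilon^4)$. The next lemma shows that one call to $A$ serves a whole range of profit vectors.

**Lemma 2.** *Let $u,v\ge0$ satisfy $(1-\delta)\operatorname{opt}(v)\le\operatorname{opt}(u)$, and let $0\le\sigma\le\tau\le\sigma+\delta$. If $x$ is $(1-\delta)$-approximate for $u+\sigma v$, then it is $(1-\epsilon)$-approximate for $u+\tau v$.*

**Proof.** Let $y$ be an optimal packing for $u+\tau v$ and let $z$ be its profit. Then $(1-\delta)\,v\cdot y\le\operatorname{opt}(u)\le z$, and hence

$$(u+\tau v)\cdot x\ \ge\ (u+\sigma v)\cdot x\ \ge\ (1-\delta)(u+\sigma v)\cdot y\ \ge\ (1-\delta)(z-\delta\,v\cdot y)\ \ge\ (1-2\delta)z .$$

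Since $2\delta\le\epsilon$ and $z\ge0$, the claim follows. □

The algorithm brings every parameter value into the situation of Lemma 2 in three steps.

**I. Cut.** Let $m\le n$ be the number of distinct zeros $-a_i/b_i$ of the profits with $b_i\ne0$. Cutting $\mathbb R$ at these zeros and at $0$ gives at most $m+2$ closed intervals, each a segment or a half-line. We treat each such interval $I$ separately.

An item whose profit is negative somewhere in $I$ has nonpositive profit throughout $I$, so deleting it does not change the optimal profit on $I$. After deleting all such items, we have $p(\lambda)\ge0$ on $I$.

**II. Rescale.** On $I$, we write

$$p(\lambda)=\alpha(\lambda)\,u+\beta(\lambda)\,v\qquad\text{with } u,v\ge0\tag{2}$$

as follows.

- If $I=[l,r]$, take $u=p(l)$, $v=p(r)$, $\alpha=\frac{r-\lambda}{r-l}$, and $\beta=\frac{\lambda-l}{r-l}$.
- If $I$ is a half-line with endpoint $e$, take $u=p(e)$, $v=(|b_i|)_i$, $\alpha=1$, and $\beta=|\lambda-e|$. Here (2) holds because an affine function that is nonnegative on $I$ cannot decrease away from $e$.

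In both cases, $\alpha$ and $\beta$ are nonnegative affine functions on $I$ without a common zero, and $\beta/\alpha$ runs strictly monotonically between $0$ and $\infty$.

Compute $U:=u\cdot A(u)$ and $V:=v\cdot A(v)$. If $U=0$, then $u\cdot x=0$ for every packing $x$. By (2), the packing $A(v)$ is then $(1-\delta)$-approximate on all of $I$, and we are done with $I$. The case $V=0$ is symmetric.

Otherwise, replace $u,v,\alpha,\beta$ by $u/U,\ v/V,\ U\alpha,\ V\beta$. This preserves (2) and the stated properties of $\alpha$ and $\beta$. Now $\operatorname{opt}(u)$ and $\operatorname{opt}(v)$ both lie in $[1,\frac1{1-\delta}]$, so Lemma 2 applies to $(u,v)$ as well as to $(v,u)$.

**III. Sample.** For $j=0,\dots,N-1$, output

$$\begin{aligned}
A(u+j\delta v)\quad&\text{for the }\lambda\in I\text{ with}\quad j\delta\le\beta(\lambda)/\alpha(\lambda)\le(j+1)\delta,\\
A(v+j\delta u)\quad&\text{for the }\lambda\in I\text{ with}\quad j\delta\le\alpha(\lambda)/\beta(\lambda)\le(j+1)\delta.
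\end{aligned}$$

The first line covers all $\lambda\in I$ with $\beta\le\alpha$. For these, $p(\lambda)$ is a positive multiple of $u+\tau v$ with $\tau=\beta/\alpha$, so the output is $(1-\epsilon)$-approximate by Lemma 2 with $\sigma=j\delta$. The second line covers all $\lambda\in I$ with $\alpha\le\beta$ in the same way. Since $\beta/\alpha$ is strictly monotone, the $2N$ sets subdivide $I$ into intervals in a known order, and each new endpoint is found by solving one linear equation.

It remains to add up the running time. Inserting the cut points into a sorted list without duplicates takes $O((m+1)n)$ time. Each interval $I$ requires at most $2N+2$ calls to $A$ and $O(nN)$ further operations. The total is $O((m+1)\,n/\epsilon^5)$, and all numbers involved are rationals of polynomial encoding length.

This total is within the bound (1). Indeed, $m\le t$ because each zero is a crossing of a density with the zero function, and for $n\ge2$ we have $\epsilon^{-3}=O(2^{1/\epsilon-1})=O(n^{1/\epsilon-1})$ with absolute constants. An instance with $n=1$ is solved exactly in constant time. We have proved the following.

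**Theorem 3.** *For arbitrary $a,b\in\mathbb Z^n$ and $0<\epsilon<1$, a parametric $(1-\epsilon)$-approximation on $\mathbb R$ with at most $2(m+2)\lceil2/\epsilon\rceil$ intervals can be computed in $O((m+1)\,n/\epsilon^5)$ time, where $m\le\min\{n,t\}$ is the number of distinct zeros of the nonconstant profit functions. In particular, the parametric 0–1 knapsack problem has a parametric PTAS with running time $O((t+1)\cdot\epsilon^{-2}\cdot n^{1/\epsilon})$.*

We remark that for $\epsilon\le1/2$, the bound (1) does not even require Theorem 1. The following textbook scheme (cf. [12]) can serve as $A$. Obtain a value $L$ with $L\le\operatorname{opt}(c)\le2L$ from the greedy algorithm, and return the empty packing if $L=0$. Otherwise, round all profits down to multiples of $\delta L/n$, which costs any packing at most $\delta L$. Then find a lightest packing for each of the $O(n/\delta)$ possible rounded profits by dynamic programming, and return one of largest rounded profit.

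This takes $O(n^2/\delta)$ time per call. Steps I–III then take $O((m+1)\,n^2/\epsilon^2)$ time, which is within (1) for $\epsilon\le1/2$.

## 3. Relation to the bicriteria problem

Steps II and III approximate all nonnegative weighted sums of the bicriteria knapsack instance with profit vectors $u$ and $v$, without computing an approximate Pareto curve. This also gives a direct proof of the second result of Giudici et al. [2, Corollary 5].

**Corollary 4.** *If $a,b\ge0$ and $0<\epsilon<1$, a parametric $(1-\epsilon)$-approximation on $[0,\infty)$ with at most $2\lceil2/\epsilon\rceil$ intervals can be computed in $O(\min\{n/\epsilon^5,\ n^2/\epsilon^2\})$ time.*

**Proof.** All profits are nonnegative on $I=[0,\infty)$. Apply Steps II and III to this single interval, using the faster of the two implementations of $A$. □

The number of intervals in Corollary 4 does not depend on $n$. This is impossible for general signs: for fixed $\epsilon$, the bound $O(n)$ on the number of intervals in Theorem 3 is best possible.

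**Proposition 5.** *For every $n\ge1$ and $0<\epsilon<1$, there is an instance with $n$ items for which every parametric $(1-\epsilon)$-approximation on $\mathbb R$ uses at least $n$ different packings.*

**Proof.** Choose an integer $K>2/(1-\epsilon)$. Let $B=1$, and let $w_i=1$ and $p_i(\lambda)=K^i(\lambda-i)$ for $i=1,\dots,n$. Every packing contains at most one item.

At $\lambda=i+1$, item $i$ has profit $K^i$, and all later items have nonpositive profit. An earlier item $i-d$ with $d\ge1$ has profit

$$(d+1)K^{i-d}\le(2/K)^dK^i<(1-\epsilon)K^i .$$

Thus, for each $i$, the only $(1-\epsilon)$-approximate packing at $\lambda=i+1$ consists of item $i$ alone. □

## References

[1] P.J. Carstensen, Complexity of some parametric integer and network programming problems, Math. Program. 26 (1) (1983) 64–75.

[2] A. Giudici, P. Halffmann, S. Ruzika, C. Thielen, Approximation schemes for the parametric knapsack problem, Inf. Process. Lett. 120 (2017) 11–15.

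[3] M. Holzhauser, S.O. Krumke, An FPTAS for the parametric knapsack problem, Inf. Process. Lett. 126 (2017) 43–47; arXiv:1701.07822.

[4] S. Sahni, Approximate algorithms for the 0/1 knapsack problem, J. ACM 22 (1) (1975) 115–124.

[5] C. Bazgan, A. Herzel, S. Ruzika, C. Thielen, D. Vanderpooten, An approximation algorithm for a general class of parametric optimization problems, J. Comb. Optim. 43 (2022) 1328–1358.

[6] S. Helfrich, A. Herzel, S. Ruzika, C. Thielen, An approximation algorithm for a general class of multi-parametric optimization problems, arXiv:2109.10076, 2021.

[7] L. Nemesch, S. Ruzika, C. Thielen, A. Wittmann, An adaptive algorithm for the approximation of general linear-parametric optimization problems, arXiv:2606.17552, 2026.

[8] L. Nemesch, S. Ruzika, C. Thielen, A. Wittmann, A survey of exact and approximation algorithms for linear-parametric optimization problems, arXiv:2501.11544, 2025.

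[9] I. Diakonikolas, M. Yannakakis, Succinct approximate convex Pareto curves, in: Proceedings of the 19th ACM-SIAM Symposium on Discrete Algorithms, SODA, 2008, pp. 74–83.

[10] P.K. Agarwal, S. Har-Peled, K.R. Varadarajan, Approximating extent measures of points, J. ACM 51 (4) (2004) 606–635.

[11] E.L. Lawler, Fast approximation algorithms for knapsack problems, Math. Oper. Res. 4 (4) (1979) 339–356.

[12] H. Kellerer, U. Pferschy, D. Pisinger, Knapsack Problems, Springer, 2004.
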